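# Sharp Thresholds for the Sign Structure of Spectral Projectors of Ultrametric Graphons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sign structure theorem of Morán Ledezma concerns dense graphs sampled from a fixed ultrametric graphon. It states that the Laplacian spectral projector attached to a cluster is positive within each child cluster and negative between different ones. We determine how far this statement extends. For every fixed ultrametric graphon and every cluster covered by that theorem, the sign structure has a sharp threshold at edge density $\alpha^*\log n/n$, and we identify $\alpha^*$ through a variational problem for pairs of vertices. For $m\ge3$ equal communities with edge probabilities $p>q$, we find the threshold in closed form, with $m$ bounded or growing. In the dense case the critical number of communities is $\frac12\big((p-q)^2n/(q(1-q)\log n)\big)^{1/3}$. We also give a sufficient condition of optimal order for trees of unbounded depth and branching. All three results rest on an entrywise formula for the random projector.

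## 1 Introduction

The communities of a large network often split into smaller communities, which split again. The oldest spectral method for finding one such split reads the signs of the Fiedler vector [2]. A hierarchy calls for more: a cluster may have many children, and the eigenvalue of a deep cluster lies in the interior of the spectrum. In this work we ask when signs still reveal the communities in that generality.

### 1.1 Ultrametric graphons and the sign structure theorem

Morán Ledezma [1] models nested communities by graphons that depend only on an ultrametric distance. Each cluster $I$ with $m$ children contributes an explicit $(m-1)$-dimensional eigenspace to the expected Laplacian. The sign structure theorem [1, Theorem 6.6] states that, for a fixed graphon and with high probability, the corresponding projector of the random Laplacian is positive on pairs in the same child of $I$ and negative on pairs in different children.

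In that theorem the degrees are of order $n$ and the tree does not grow. It is deduced from a Frobenius-norm error bound slightly larger than $n^{-1/2}$. Since the entries are of order $1/n$, this bound controls all but a vanishing fraction of the signs. The statement for every pair needs an entrywise argument, which is included in the results below.

### 1.2 Entrywise analysis of random Laplacians

Abbe, Fan, Wang and Zhong [3] developed the leave-one-out analysis of eigenvectors of block models. Lei [4] proved general row-wise bounds that cover Laplacians, treating the random diagonal separately, and obtained exact recovery by spectral clustering at logarithmic degrees. The closest sharp result is due to Deng, Ling and Strohmer [5]. For two equal communities, they approximate the Fiedler vector by $(D-\lambda)^{-1}Au$, with $u$ its deterministic counterpart, and show that its signs are correct down to the information-theoretic threshold.

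For binary trees, sufficient conditions for recursive bipartition appear in [4, 6, 7, 8]. The information-theoretic limits at intermediate depths were found in [9], building on [10].

Logarithmic degree is therefore the expected order for the sign structure. What is new here is the exact constant and the converse, at every node and for any branching, together with the sharp dependence on the number of communities. We borrow the leave-one-out method of [3, 4], the approximant of [5], the degree profiles of [10], and the representation of an invariant subspace as a graph [12]. Our analysis near a vertex of atypical degree is in the spirit of [13].

## 2 Main results and organization

Section 3 fixes the model and bounds the reduced resolvent of an ultrametric Laplacian independently of the depth of the tree. Section 4 uses this bound to show that the random projector $\hat E$ and the deterministic projector $E$ of an eigenvalue $\lambda$ satisfy
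$$\hat E_{xy}\approx\frac{(AEA)_{xy}}{(D_x-\lambda)(D_y-\lambda)},$$
where $A$ is the adjacency matrix and $D_x$ is the degree of $x$. The formula remains valid when the degree fluctuations are comparable to the spectral gap.

The first consequence concerns *growing trees* (Theorem 5.1). Let $p$ be the largest edge probability, and let $M$ be the ratio of the largest entry of $E$ to its smallest absolute entry on the cluster. The sign structure holds once the spectral gap exceeds a constant times $\sqrt{Mnp\log n}$, provided the finest communities have at least $M\log n$ vertices.

The second is a *sharp sparsity threshold* (Theorem 6.3). For a fixed graphon multiplied by $\alpha\log n/n$, the sign structure holds for $\alpha>\alpha^*$ and fails for $\alpha<\alpha^*$, where
$$\alpha^*=1/\min\{\Lambda_{\rm deg},\Lambda_{\rm pair}\}.$$
The exponent $\Lambda_{\rm deg}$ governs the appearance of a vertex, anywhere in the graph, whose degree equals the eigenvalue. The exponent $\Lambda_{\rm pair}$ governs the appearance of two vertices of the cluster whose projected neighbourhoods are orthogonal. The kernel need not be monotone, and the communities need not be balanced.

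The third is a *sharp threshold in the number of communities* (Theorem 7.1). For $m\ge3$ equal communities with comparable edge probabilities $p>q$ and degrees at least $\log^2n$, the transition occurs at
$$\frac{n(p-q)^2}{q(1-q)\log n}=2m^2\big(\sqrt m+\sqrt{m-2}\big)^2 .$$
In dense graphs the signs thus fail at $m\asymp(n/\log n)^{1/3}$, although the eigenvalues stay isolated up to $m\asymp(n/\log n)^{1/2}$.

## 3 Spectral theory of ultrametric Laplacians

For a matrix $X$, we write $X_x$ for its row $x$, $\|X\|$ for the operator norm, $\|X\|_{2,\infty}$ for the largest Euclidean norm of a row, and $\|X\|_\infty$ for the largest absolute row sum. Thus $\|XY\|_{2,\infty}\le\|X\|_\infty\|Y\|_{2,\infty}$. "With high probability" (w.h.p.) means with probability tending to one.

### 3.1 The spectrum and the eigenprojectors

Consider a finite rooted tree of intervals with root $[0,1]$, in which each nonterminal interval $I$ is partitioned into a set $C(I)$ of at least two children. Terminal intervals are called *cells*. Given numbers $w(I)\in(0,1]$, the *ultrametric graphon* is $W(x,y)=w(x\wedge y)$, where $x\wedge y$ is the smallest interval of the tree containing $x$ and $y$. Our $w(I)$ is the $w(h(I))$ of [1]. Put $p=\max_Iw(I)$.

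As in [1], we take $n\mu(B)\ge2$ vertices in each cell $B$, where $\mu$ is Lebesgue measure and these numbers are integers. We identify an interval with its set of vertices, so $|I|=n\mu(I)$. The children of a cell are its single vertices.

Let $P_{xy}=W(x,y)$. The symmetric matrix $A$ has independent Bernoulli$(P_{xy})$ entries above the diagonal. We set $A_{xx}=P_{xx}$, which does not affect the Laplacian. With $D=\operatorname{diag}(A\mathbf 1)$ and $\bar D=\operatorname{diag}(P\mathbf 1)$, define
$$L_r=D-A,\qquad L_d=\bar D-P.$$
These are the negatives of the Laplacians in [1] and have the same projectors.

**Lemma 3.1** ([1, Section 3]). *Let $\mathcal V_I$ consist of the vectors that are supported on $I$, constant on each child of $I$, and have sum zero. Then $\mathbb R^n$ is the orthogonal sum of $\mathbb R\mathbf 1$ and the spaces $\mathcal V_I$. On $\mathcal V_I$, the matrix $L_d$ acts as multiplication by*
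$$\lambda(I)=|I|w(I)+\sum_{y\notin I}P_{xy}\qquad(x\in I).$$
*Moreover, $\lambda(B)=\bar D_x$ for $x$ in a cell $B$, and $\lambda(J)-\lambda(I)=|J|(w(J)-w(I))$ for each child interval $J$ of $I$.*

*Proof.* Let $u\in\mathcal V_I$. For $x\in I$,
$$(L_du)_x=w(I)\sum_{y\in I}(u_x-u_y)+u_x\sum_{y\notin I}P_{xy}=\lambda(I)u_x.$$
For $x\notin I$, the value $P_{xy}$ is constant over $y\in I$, so $(L_du)_x=0$. The other claims follow from the definitions and a dimension count. ∎

We call a nonterminal interval $I$ *admissible* if no cell has eigenvalue $\lambda(I)$ and every other interval with this eigenvalue is disjoint from $I$. This holds whenever $\lambda(I)$ has multiplicity $|C(I)|-1$, as assumed in [1]. It also allows the repeated eigenvalues produced by isomorphic subtrees.

Fix an admissible $I$ and put $\lambda=\lambda(I)$. Let $r$ be the multiplicity of $\lambda$ and let $E=VV^\top$ be its eigenprojector, where $V\in\mathbb R^{n\times r}$ has orthonormal columns. Let $\operatorname{gap}(I)$ be the distance from $\lambda$ to the rest of the spectrum of $L_d$. Note that $\operatorname{gap}(I)\le\lambda\le np$. For $x,y\in I$,
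$$E_{xy}=\begin{cases}1/|J|-1/|I|&\text{if $x,y$ lie in the same child }J,\\-1/|I|&\text{otherwise.}\end{cases}$$

**Definition 3.2.** Let $\hat E$ be the spectral projector of $L_r$ for the window $[\lambda-\eta,\lambda+\eta]$, where $\eta=\sqrt{np}\,(\log n)^{1/4}$. The *sign structure holds at $I$* if $\hat E_{xy}E_{xy}>0$ for all $x,y\in I$.

In every result below, $\hat E$ is w.h.p. the projector onto the $r$ eigenvalues closest to $\lambda$, which is the definition used in [1]. The only exception is the range of Proposition 6.2, where the degrees reach $\lambda$. There our statements concern the window projector.

### 3.2 The reduced resolvent

The graphon may depend on $n$, subject to the following standing assumption.

**Hypothesis 1.** Along each chain from the root to a cell, the values $w(I)$ form at most $k_0$ monotone runs, where $k_0$ is fixed.

This holds for all monotone kernels on trees of any depth, and for all kernels on trees of bounded depth.

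Let $\Pi$ be the orthogonal projector that averages over each cell, so that $\Pi V=V$. Put $\Gamma=\bar D-\lambda$. Then $|\Gamma_x|\ge\operatorname{gap}(I)$ and $PE=\Gamma E$. Let $G$ be the pseudo-inverse of $L_d-\lambda$.

**Lemma 3.3.** *We have $G=\Gamma^{-1}+K$, where $K$ is symmetric, $K=K\Pi$, and $\|K\|\le\|K\|_\infty\le Ck_0/\operatorname{gap}(I)$.*

*Proof.* Put $\varphi(t)=1/(t-\lambda)$ for $t\neq\lambda$, and $\varphi(\lambda)=0$. Let $I_1\supset\dots\supset I_k$ be the intervals containing $x$. Set $\lambda_j=\lambda(I_j)$ and $\pi_j=\mathbf 1_{I_j}/|I_j|$, and also $\lambda_0=0$ and $\pi_{k+1}=e_x$. The projection of $e_x$ onto $\mathcal V_{I_j}$ is $\pi_{j+1}-\pi_j$. Summation by parts gives
$$Ge_x=\varphi(0)\pi_1+\sum_{j=1}^k\varphi(\lambda_j)(\pi_{j+1}-\pi_j)=\frac{e_x}{\Gamma_x}+\sum_{j=1}^k\big(\varphi(\lambda_{j-1})-\varphi(\lambda_j)\big)\pi_j .$$
The last sum is $Ke_x$. It is constant on cells, and its $\ell^1$ norm is at most the total variation of the sequence $\varphi(\lambda_j)$.

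By Lemma 3.1, $\lambda_1,\dots,\lambda_k$ form at most $k_0$ monotone runs. The function $\varphi$ is monotone on each side of $\lambda$ and is bounded by $1/\operatorname{gap}(I)$ in absolute value on the spectrum. Hence the variation is at most $Ck_0/\operatorname{gap}(I)$. Since $K=G-\Gamma^{-1}$ is symmetric, the lemma follows. ∎

## 4 The random Laplacian: an entrywise formula for the projector

Write
$$H=A-P,\qquad Z=D-\bar D,\qquad N=L_r-L_d=Z-H.$$
Let $b$ be the size of the smallest cell. Choose $0<g\le\operatorname{gap}(I)$ and put
$$\sigma=\sqrt{np},\qquad\epsilon=\sigma/g,\qquad\beta=\epsilon\sqrt{\log n},\qquad\kappa^2=\max_xE_{xx}=\|V\|_{2,\infty}^2 .$$

**Hypothesis 2.** For a fixed $c_0>0$, we have $\beta\le1/c_0$ and $b\ge c_0\epsilon^{-2}$.

We assume this throughout the section. Since $g\le np$, it implies $\sigma^2\ge c\log n$ and $b\ge c\log n$. For fixed $a\in(0,1)$, define the event
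$$\mathcal G_a=\{|D_x-\lambda|\ge a|\Gamma_x|\text{ for all }x\}.$$
Constants in this section depend only on $k_0,c_0,a$, and $n$ is large in terms of these.

**Lemma 4.1.**

*(a) Let $X_i$ be independent centred vectors in a Euclidean space, with $\|X_i\|\le h$ and $\sum\mathbb E\|X_i\|^2\le v$. For $\theta\ge1$, with probability at least $1-2n^{-5}$,*
$$\Big\|\sum X_i\Big\|\le C\big(e^\theta\sqrt{v\log n}+h\log n/\theta\big),$$
*where $C$ is absolute.*

*(b) Let $S_1,\dots,S_k$ be independent, with $k\le n$. Suppose each is a sum of independent centred real variables bounded by $1$ and has variance at most $v$, where $v\ge c\log n$. Then $\sum S_i^2\le Cv(k+\log n)$ with probability $1-O(n^{-3})$.*

*Proof.* (a) By Pinelis [14, Theorem 3.1], for $u>0$,
$$\mathbb P\Big(\Big\|\sum X_i\Big\|\ge t\Big)\le2\exp\Big(-ut+\sum\mathbb E\big(e^{u\|X_i\|}-1-u\|X_i\|\big)\Big)\le2e^{-ut+u^2e^{uh}v/2}.$$
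Take $u=\min\{\theta/h,\sqrt{\log n/v}\}$ and $t=5\log n/u+ue^\theta v/2$.

(b) By Bernstein's inequality, all $|S_i|\le C_1v$ with the stated probability, and $\mathbb P(|S_i|>t)\le2e^{-c_1t^2/v}$ for $t\le C_1v$. Hence $\mathbb E\exp(c_2S_i^2\mathbf 1_{\{|S_i|\le C_1v\}}/v)\le2$ for a small $c_2$. Apply Markov's inequality to the product of these exponentials. ∎

**Lemma 4.2.** *With probability $1-O(n^{-2})$,*
$$\|H\|\le C\sigma,\qquad\|Z\Pi\|^2=\max_B\frac1{|B|}\sum_{x\in B}Z_x^2\le C\sigma^2,\tag{4.1}$$
$$\max_x|Z_x|\le C\beta g,\qquad\|HV\|_{2,\infty}\le C\beta g\kappa,\qquad\|\Pi NV\|_{2,\infty}\le C\beta g\kappa/\sqrt b.\tag{4.2}$$

*Proof.* Lei and Rinaldo [15, Theorem 5.2] show that a graph with independent edges of probabilities at most $p$, where $np\ge c\log n$, satisfies $\|A-\mathbb EA\|\le C\sqrt{np}$ with probability at least $1-n^{-3}$. This is the first bound.

For $x\in B$, write $Z_x=(H\mathbf 1_B)_x+(H\mathbf 1_{B^c})_x$. The squares of the first terms sum to at most $\|H\|^2|B|$. The second terms are independent over $x\in B$, so Lemma 4.1(b) applies. This proves (4.1).

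The bounds (4.2) follow from Lemma 4.1(a) with $\theta=1$, since $\beta g=\sigma\sqrt{\log n}$. For the last one, note that each row of $\Pi NV$ indexed by $B$ equals $|B|^{-1}\sum_{x\in B,\,y\notin B}H_{xy}(V_x-V_y)$. ∎

The norm of $N$ may exceed the gap, so Weyl's inequality cannot be applied to $N$ directly. The next proposition takes its place.

**Proposition 4.3.** *Suppose (4.1) and $\mathcal G_a$ hold. Then $L_r$ has $r$ eigenvalues within $C\sigma$ of $\lambda$, and all its other eigenvalues are at distance at least $cg$ from $\lambda$. Moreover, $\|\hat E-E\|\le C\epsilon$, and the range of $\hat E$ is spanned by the columns of a matrix $U=V+Y$ with*
$$V^\top Y=0,\qquad\|Y\|\le C\epsilon,\qquad(L_r-\lambda)U=U\Theta,\qquad\|\Theta\|\le C\sigma .$$

*Proof.* Let $Eu=0$ and $f=(1-E)(L_r-\lambda)u$. By Lemma 3.3,
$$Gf=u+GNu=\Gamma^{-1}(D-\lambda)u+K\Pi Zu-GHu.$$
Hence $\|f\|/g\ge(a-C\epsilon)\|u\|$. The compression of $L_r-\lambda$ to $\ker E$ therefore has no eigenvalue in $(-ag/2,ag/2)$.

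The matrix $L_r-\lambda$ differs from $(1-E)(L_r-\lambda)(1-E)$ by at most $2\|NE\|\le2\|Z\Pi\|+2\|H\|\le C\sigma$ in norm. Weyl's inequality now gives the claim about eigenvalues.

Since $\sigma\ll\eta\ll g$, the projector $\hat E$ has rank $r$, and
$$\|\hat E-E\|=\|(1-\hat E)V\|\le\|NV\|/(cg)\le C\epsilon.$$
Take $U=\hat EV(V^\top\hat EV)^{-1}$. Its range is invariant under $L_r$, which defines $\Theta$. Multiplying by $V^\top$ gives $\Theta=(NV)^\top U$, so $\|\Theta\|\le C\sigma$. ∎

**Theorem 4.4** (Entrywise formula). *Put $\delta=(\log n)^{-1/2}$ if $np\ge\log^2n$, and $\delta=1/\log\log n$ otherwise. Outside an event of probability $O(n^{-2})$, the event $\mathcal G_a$ implies*
$$\max_{x,y}\left|\hat E_{xy}-\frac{(AEA)_{xy}}{(D_x-\lambda)(D_y-\lambda)}\right|\le C\delta\beta^2\kappa^2,\tag{4.3}$$
$$\big\|\hat EE-(D-\lambda)^{-1}AE\big\|_F\le C\big(\epsilon^2+\beta/\sqrt b\big)\kappa\sqrt n,\tag{4.4}$$
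*and $\max_{x,y}|\hat E_{xy}-E_{xy}|\le C\beta\kappa^2$.*

*Proof.* We work on $\mathcal G_a$ and on the event of Lemma 4.2.

*Step 1: an identity for the error.* Put
$$F=(D-\lambda)^{-1}AV=V-(D-\lambda)^{-1}NV.$$
By (4.2), $\|F-V\|_{2,\infty}\le C\beta\kappa$. Apply $G$ to $(L_d-\lambda)Y=-NU+U\Theta$. Since $GV=0$, we get $Y=-GNV-GNY+GY\Theta$. Substituting $G=\Gamma^{-1}+K$ and moving $\Gamma^{-1}(NV+ZY)$ to the left gives
$$\Gamma^{-1}(D-\lambda)(U-F)=-K\Pi NV-K\Pi ZY+GHY+GY\Theta.\tag{4.5}$$
Define
$$t=\|HY\|_{2,\infty}/g,\qquad S=\beta\kappa+\|Y\|_{2,\infty}+t.$$
By (4.1) and Cauchy–Schwarz, $\|\Pi Z\|_\infty\le C\sigma$. Also $\|G\|_\infty\le C/g$ and $b^{-1/2}\le C\epsilon$. Thus (4.5) yields
$$\|U-F\|_{2,\infty}\le C(\epsilon S+t).\tag{4.6}$$

*Step 2: leaving one vertex out.* Let
$$N^{[x]}=\sum_yH_{xy}(e_x-e_y)(e_x-e_y)^\top,\qquad L^{(x)}=L_r-N^{[x]}.$$
Thus $L^{(x)}$ is the Laplacian obtained by replacing the edges at $x$ by their expectations. The replacement does not increase $\|H\|$, sets $Z_x$ to zero, and changes each other degree by at most $1$. The deterministic proof of Proposition 4.3 therefore applies to $L^{(x)}$, with $a/2$ in place of $a$. It produces $\hat E^{(x)}$ and $Y^{(x)}$.

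We define $Y^{(x)}$ by the same formula whenever $\|\hat E^{(x)}-E\|\le1/2$, and as zero otherwise. Then $Y^{(x)}$ is independent of the edges at $x$.

Row $x$ of $N^{[x]}U$ is $Z_xU_x-(HV)_x-(HY)_x$, and row $y\ne x$ is $H_{xy}(U_y-U_x)$. By (4.1) and (4.2), $\|N^{[x]}U\|_F\le CgS$.

Apply $1-\hat E^{(x)}$ to the identity $(L^{(x)}-\lambda)U=U\Theta-N^{[x]}U$. This gives
$$(cg-C\sigma)\,\|(1-\hat E^{(x)})U\|\le CgS.$$
Now $(1-\hat E^{(x)})U=(1-\hat E^{(x)})(Y-Y^{(x)})$, while $E(Y-Y^{(x)})=0$ and $\|\hat E^{(x)}-E\|\le1/2$. Consequently
$$\|Y-Y^{(x)}\|\le CS,\qquad\|Y^{(x)}\|_{2,\infty}\le CS.$$
We also have $\|Y^{(x)}\|_F\le C\epsilon\sqrt r\le C\epsilon\kappa\sqrt n$.

*Step 3: closing the estimate.* Write $(HY)_x=H_x(Y-Y^{(x)})+H_xY^{(x)}$. The first term has norm at most $C\sigma S$. Apply Lemma 4.1(a) to the second, conditionally on $Y^{(x)}$, and take a union bound over $x$. We obtain
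$$t\le C\Big(\epsilon S+e^\theta\epsilon\beta\kappa+\frac{S\log n}{\theta g}\Big)\le C\beta S\Big(\frac{e^\theta}{\sqrt{\log n}}+\frac{\sqrt{\log n}}{\theta\sigma}\Big).$$
Choose $\theta=1$ if $np\ge\log^2n$, and $\theta=\frac14\log\log n$ otherwise. Then $t\le C\delta\beta S$.

Since $\epsilon\le\delta\beta$, (4.6) gives $\|U-F\|_{2,\infty}\le C\delta\beta S$. Hence $S\le C\beta\kappa+C\delta\beta S$. As $\delta\beta\to0$, we conclude that
$$S\le C\beta\kappa,\qquad\|U-F\|_{2,\infty}\le C\delta\beta^2\kappa.$$

Finally, $\hat E=U(1+Y^\top Y)^{-1}U^\top$ with $\|Y^\top Y\|\le C\epsilon^2\le C\delta\beta^2$, and the rows of $U$ and $F$ have norm at most $C\kappa$. Thus $\hat E_{xy}=\langle F_x,F_y\rangle+O(\delta\beta^2\kappa^2)$. This is (4.3), and the bound on $F-V$ gives the last assertion.

For (4.4), take Frobenius norms in (4.5). The first term on the right is at most $C\beta\kappa\sqrt{n/b}$, and the others are at most $C\epsilon\|Y\|_F\le C\epsilon^2\kappa\sqrt n$. Moreover, $\hat EV=U(1+Y^\top Y)^{-1}$ is within $C\epsilon^2\kappa\sqrt n$ of $U$ in Frobenius norm. ∎

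## 5 Sign structure on trees of arbitrary depth

Define
$$M=\frac{\max_xE_{xx}}{\min_{x,y\in I}|E_{xy}|}.$$
For instance, $M=m-1$ if the intervals with eigenvalue $\lambda$ are disjoint, have the same size, and each have $m$ equal children.

**Theorem 5.1.** *There is an absolute constant $C_0$ with the following property. Let $I$ be admissible in an ultrametric graphon that may depend on $n$ and satisfies Hypothesis 1. Suppose every cell has at least $M\log n$ vertices and*
$$\operatorname{gap}(I)\ge C_0\sqrt{Mnp\log n}.$$
*Then the sign structure holds at $I$ with probability $1-O(n^{-2})$.*

*Proof.* Take $g=C_0\sqrt{Mnp\log n}$. Hypothesis 2 holds, with $\beta^2=1/(C_0^2M)$. Since $g\le np$, we have $np\ge g\ge C_0^2M\log n$.

We have $\sum_zE_{zy}^2=E_{yy}$ and $|E_{zy}|\le\kappa^2$. Lemma 4.1(a) therefore gives, with an absolute constant $C$ and for all $x,y$,
$$|Z_x|\le C\beta g,\qquad|(HEH)_{xy}|\le C\beta^2g^2\kappa^2,\qquad|(HE)_{xy}|\le C\big(\sqrt{pE_{yy}\log n}+\kappa^2\log n\big).$$
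For large $C_0$, the first bound gives $(D_x-\lambda)/\Gamma_x\in[\frac12,\frac32]$.

Let $x,y\in I$. Then $\kappa^2\le M|E_{xy}|$, and we claim that $E_{yy}\le n\kappa^2|E_{xy}|$. In the same child this holds because $E_{yy}=E_{xy}$ and $n\kappa^2\ge1$. In different children it holds because $|E_{xy}|\ge1/n$. Hence both $|(HE)_{xy}|/g$ and $|(HEH)_{xy}|/g^2$ are at most $C|E_{xy}|/C_0$.

Since $AE=(\Gamma+H)E$, for large $C_0$ we get
$$\left|\frac{(AEA)_{xy}}{\Gamma_x\Gamma_y}-E_{xy}\right|=\left|\frac{(HE)_{xy}}{\Gamma_x}+\frac{(HE)_{yx}}{\Gamma_y}+\frac{(HEH)_{xy}}{\Gamma_x\Gamma_y}\right|\le\frac{|E_{xy}|}2.$$
The error in (4.3) is $o(\kappa^2/M)=o(|E_{xy}|)$, so $\hat E_{xy}$ has the sign of $E_{xy}$. ∎

The tree has at most $n$ intervals, so the conclusion holds w.h.p. simultaneously at all intervals satisfying the hypotheses. Theorem 7.1 will show that the order of the gap condition cannot be lowered.

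**Example 5.2.** Take the dyadic tree, stopped at cells with at least $\log n$ vertices, and let $w(I)=e^{-\mu(I)}$. At depth $j$ we have $M=1$ and $\operatorname{gap}(I)\asymp n4^{-j}$. The signs are thus correct at all nonterminal levels that contain at most $c(n/\log n)^{1/4}$ clusters.

## 6 The sharp sparsity threshold

We now fix an ultrametric graphon $W$ and an admissible interval $I$, and sample from $\rho W$, where $\rho=\rho_n\in(0,1]$. The numbers $\nu(J)=\lambda(J)/(n\rho)$ depend only on $W$. Put $\nu=\nu(I)$.

A *profile* is a function $f:[0,1]\to[0,\infty)$ that is constant on cells. We write $f(J)$ for its mean over an interval $J$. The profile $f_x$ of a vertex $x$ takes the value $(\rho|B'|)^{-1}\sum_{y\in B'}A_{xy}$ on the cell $B'$. If $x\in B$, its expectation is $w_B:=W(x,\cdot)$.

With $\phi(t,u)=t\log(t/u)-t+u$, define
$$\Phi_B(f)=\int_0^1\phi(f,w_B)\,d\mu,\qquad\ell(f)=\int_0^1f\,d\mu-\nu,$$
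$$Q(f,f')=\sum_{I':\,\nu(I')=\nu}\ \sum_{J\in C(I')}\mu(J)\big(f(J)-f(I')\big)\big(f'(J)-f'(I')\big).$$
Then $D_x-\lambda=n\rho\,\ell(f_x)$ and $(AEA)_{xy}=n\rho^2Q(f_x,f_y)$. From $PE=\Gamma E$ we obtain, for $x\in B\subset I$ and $y\in B'\subset I$,
$$\frac{Q(w_B,w_{B'})}{\ell(w_B)\ell(w_{B'})}=nE_{xy}\neq0.\tag{6.1}$$

The two exponents and the threshold are
$$\Lambda_{\rm deg}=\min_{\text{all cells }B}\phi(\nu,\nu(B)),$$
$$\Lambda_{\rm pair}=\min_{\text{cells }B,B'\subset I}\ \ \min_{Q(f,f')=0}\ \max\{\Phi_B(f),\Phi_{B'}(f')\},$$
$$\alpha^*=1/\min\{\Lambda_{\rm deg},\Lambda_{\rm pair}\}.$$
Each $\Phi_B$ is continuous and convex, has compact sublevel sets, and vanishes only at $w_B$. By admissibility and (6.1), both exponents are positive and finite. By the log-sum inequality, $\phi(\nu,\nu(B))$ is the minimum of $\Phi_B$ on $\{\ell=0\}$.

The *count vector* of a vertex lists its numbers of neighbours in the cells.

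**Lemma 6.1.**

*(a) For $x\in B$, $t>0$ and $\varepsilon\in(0,1)$, we have $\mathbb P(\Phi_B(f_x)>t)\le C_\varepsilon e^{-(1-\varepsilon)n\rho t}$.*

*(b) Let $\rho=\alpha\log n/n$, and let $\mathcal K$ be a set of count vectors with entries $O(\log n)$. Let $\pi$ be the probability of $\mathcal K$ under independent Poisson variables with means $n\rho\,\mu(B')w_B(B')$. Then a vertex of $B$ has its count vector in $\mathcal K$ with probability $(1+o(1))\pi$. If $n\pi\to\infty$, then w.h.p. $(1+o(1))|B|\pi$ vertices of $B$ do so.*

*Proof.* (a) The variable $n\rho\,\Phi_B(f_x)$ is a sum over the cells $B'$ of independent terms $\phi(d,\mathbb Ed)$, where $d=\sum_{y\in B'}A_{xy}$. By Chernoff's bound, each term exceeds $u$ with probability at most $2e^{-u}$. Each therefore has a bounded exponential moment of order $1-\varepsilon$. Apply Markov's inequality.

(b) For counts of size $O(\log n)$, the ratio of the binomial mass to the Poisson mass is $1+O(\log^2n/n)$. Given the state of the edge between two vertices of $B$, their count vectors are independent. If the edge is absent, each lies in $\mathcal K$ with probability $(1+o(1))\pi$. If it is present, which has probability $o(1)$, each does so with probability $O(\pi)$. Chebyshev's inequality finishes the proof. ∎

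We first treat the range in which Theorem 4.4 is unavailable. A vertex whose degree is near $\lambda$ spoils the signs on $I$, even if it lies outside $I$.

**Proposition 6.2.** *If $\rho=\alpha\log n/n$ and $0<\alpha\Lambda_{\rm deg}\le1$, then w.h.p. $\hat E_{yz}E_{yz}<0$ for some $y,z\in I$.*

*Proof.* *Step 1: a vertex whose degree lies in the window.* Let $B_0$ attain $\Lambda_{\rm deg}$ and put $d=\lambda(B_0)$. Here $\eta\asymp(\log n)^{3/4}$. Choose an integer $k$ between $\lambda$ and $d$ with $\eta/4\le|k-\lambda|\le\eta/3$. Since $\partial_t\phi(t,d)=\log(t/d)$,
$$\phi(k,d)\le\phi(\lambda,d)-c\eta\le\log n-c\eta.$$
Let $\mathcal K$ consist of the count vectors with sum $k$ and no zero entry. Given the sum $k$, the Poisson vector has a zero entry with probability $o(1)$. Stirling's formula thus gives $n\pi\ge ce^{c\eta}/\sqrt{\log n}\to\infty$, and Lemma 6.1(b) applies to $B_0$.

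Condition on the edges at a vertex $x\in B_0$ with count vector in $\mathcal K$, and explore breadth first all vertices within distance $7$ of $x$. As long as degrees are $O(\log n)$, only $(\log n)^{O(1)}$ vertices are discovered. At each step, an edge to an already discovered vertex appears with probability at most $n^{-1+o(1)}$. The number of new neighbours in a given cell deviates from its mean by a fixed fraction with probability at most $n^{-c}$. So, with conditional probability $1-o(1)$:

- the ball of radius $7$ about $x$ induces a tree, which we root at $x$;
- every $y\ne x$ in the ball satisfies $|\deg y-\bar D_y|\le|\Gamma_y|/2$;
- $x$ and each of its neighbours have offspring in every cell.

The expected number of vertices of $B_0$ with count vector in $\mathcal K$ that violate these properties is $o(n\pi)$. Hence w.h.p. some $x$ of degree $k$ has all three. Fix such an $x$.

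*Step 2: the projector near $x$.* Put $\psi_y=\hat Ee_y$, so that $\hat E_{yz}=\langle\psi_y,\psi_z\rangle$. We have $\|(L_r-\lambda)e_x\|^2=(k-\lambda)^2+k\le\eta^2/4$. Hence $\|e_x-\psi_x\|\le1/2$, and so $\|\psi_x\|\ge1/2$.

The matrix $T=(L_r-\lambda)\hat E$ has norm at most $\eta=o(\log n)$, and
$$(\deg y-\lambda)\psi_y=T\psi_y+\sum_{z\sim y}\psi_z.\tag{6.2}$$
For $y\ne x$ in the ball, $\deg y-\lambda$ has the sign of $\Gamma_y$ and has order $\log n$.

Fix a neighbour $y$ of $x$. Let $a_j\le1$ be the operator norm of the matrix with columns $\psi_z$, where $z$ runs over the descendants of $y$ at distance $j$ from $y$. The edges between consecutive generations form disjoint stars, so their adjacency block has norm $O(\sqrt{\log n})$. With $\omega=(\log n)^{-1/2}$, equation (6.2) gives
$$a_0\le C\omega^2+C\omega a_1,\qquad a_j\le C\omega(a_{j-1}+a_{j+1})\quad(1\le j\le5).$$
Successive substitution gives $a_j=O(\omega)$ for $j\le5$, then $a_j=O(\omega^2)$ for $j\le4$, then $a_j=O(\omega^3)$ for $1\le j\le3$, and finally $a_2=O(\omega^4)$.

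The sum of $\psi$ over the offspring of $y$ thus has norm $O(\omega^{-1}a_1)=O(\omega^2)$. For an offspring $z$ of $y$, the sum over the offspring of $z$ has norm $O(\omega^{-1}a_2)=O(\omega^3)$. Returning to (6.2), we find
$$\psi_y=\frac{\psi_x+o(1)}{\deg y-\lambda},\qquad\psi_z=\frac{\psi_x+o(1)}{(\deg y-\lambda)(\deg z-\lambda)},\tag{6.3}$$
where $o(1)$ denotes a vector whose norm tends to zero.

*Step 3: a wrong sign.* Choose cells $B,B'$ in different children of $I$, and neighbours $y\in B$ and $y'\in B'$ of $x$. If $\Gamma_y\Gamma_{y'}>0$, then (6.3) gives $\hat E_{yy'}>0$, whereas $E_{yy'}<0$. Otherwise, take an offspring $z\in B$ of $y'$. Then $\hat E_{yz}$ has the sign of $\Gamma_y\Gamma_{y'}\Gamma_z$, which is the sign of $\Gamma_{y'}$. After exchanging the roles of $B$ and $B'$ if necessary, we may assume $\Gamma_{y'}<0$. Then $\hat E_{yz}<0$, whereas $E_{yz}>0$. ∎

**Theorem 6.3** (Sharp sparsity threshold). *Let $W$ be a fixed ultrametric graphon and let $I$ be admissible. Sample the graph from $\rho_nW$.*

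1. *If $\liminf n\rho_n/\log n>\alpha^*$, then w.h.p. $\hat E$ projects onto the $r$ eigenvalues closest to $\lambda$, and the sign structure holds at $I$.*
2. *If $\rho_n=\alpha\log n/n$ with $0<\alpha<\alpha^*$, then w.h.p. $\hat E_{xy}E_{xy}<0$ for some $x,y\in I$.*

*Proof.* Hypothesis 2 holds with $g=\operatorname{gap}(I)\asymp n\rho$, and $\kappa^2=O(1/n)$.

Suppose $t<\Lambda_{\rm deg}$ and $t\liminf n\rho/\log n>1$. By Lemma 6.1(a), w.h.p. every vertex $x$ of every cell $B$ has $f_x\in\mathcal F_B:=\{\Phi_B\le t\}$. This set is compact and convex, contains $w_B$, and avoids $\{\ell=0\}$. Hence $\ell/\ell(w_B)$ lies between two positive constants on it. So $\mathcal G_a$ holds w.h.p. for some $a$. Proposition 4.3 identifies $\hat E$, and (4.3) gives, uniformly in $x,y$,
$$n\hat E_{xy}=\frac{Q(f_x,f_y)}{\ell(f_x)\ell(f_y)}+o(1).\tag{6.4}$$

In case 1 we can also take $t<\Lambda_{\rm pair}$. For $B,B'\subset I$, the form $Q$ then has no zero on the compact connected set $\mathcal F_B\times\mathcal F_{B'}$. It is therefore bounded away from zero there and has the sign of $Q(w_B,w_{B'})$. Now (6.1) and (6.4) give the sign structure.

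In case 2, Proposition 6.2 covers $\alpha\Lambda_{\rm deg}\le1$. So assume $\alpha\Lambda_{\rm pair}<1<\alpha\Lambda_{\rm deg}$, in which case (6.4) holds. Take $B,B',f,f'$ attaining $\Lambda_{\rm pair}$. Adding a small constant to $f$ and $f'$ makes them strictly positive and preserves $Q(f,f')=0$.

A nonzero bilinear form takes both signs in every neighbourhood of each of its zeros. After a further small perturbation, we therefore have
$$\alpha\Phi_B(f)<1,\qquad\alpha\Phi_{B'}(f')<1,\qquad Q(f,f')\,Q(w_B,w_{B'})<0.$$
The count vector with entries $\lfloor n\rho\,\mu(B'')f(B'')\rfloor$, indexed by the cells $B''$, has Poisson probability $n^{-\alpha\Phi_B(f)+o(1)}$. The same holds for $f'$ and $B'$. By Lemma 6.1(b), w.h.p. there are distinct $x\in B$ and $y\in B'$ with $f_x=f+o(1)$ and $f_y=f'+o(1)$. By (6.1) and (6.4), the entry $\hat E_{xy}$ has the wrong sign. ∎

The choice $\rho_n=1$ in part 1 gives the sign structure theorem of [1].

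**Example 6.4.** Let $I$ have two children $J,J'$, and suppose $\lambda$ is simple. Then $Q(f,f')$ is a multiple of $(f(J)-f(J'))(f'(J)-f'(J'))$. Put $q=w(I)$. For a cell $B\subset I$, let $a_B$ be the mean of $w_B$ over the child containing $B$, and let $\theta_B$ be the fraction of $I$ occupied by that child. The log-sum inequality and a minimization in one variable give
$$\Lambda_{\rm pair}=\mu(I)\min_{B\subset I}\big(\theta_Ba_B+(1-\theta_B)q-a_B^{\theta_B}q^{1-\theta_B}\big).$$

For two equal communities with inner value $a>q$, this equals $(\sqrt a-\sqrt q)^2/2$. It is at most $\Lambda_{\rm deg}$, because $u-1\ge\log\frac{1+u^2}2$ for $u=\sqrt{a/q}\ge1$. Thus $\alpha^*=2/(\sqrt a-\sqrt q)^2$, which is the threshold of [5].

## 7 The sharp threshold in the number of communities

Let the root have $m=m_n\ge3$ children $J_1,\dots,J_m$, each a cell of size $s=n/m$. The edge probability is $p=p_n$ within a cell and $q=q_n$ between cells. We assume, for fixed $c,C>0$,
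$$q<p\le Cq,\qquad q\le1-c,\qquad nq\ge\log^2n.$$
For the root, $\lambda=nq$ and $\Gamma_x=\gamma:=s(p-q)$. Define
$$\Xi=\frac{\gamma^2}{2nq(1-q)\log n},\qquad\tau=\frac{\Xi}{(\sqrt m+\sqrt{m-2})^2}.$$
We consider only the range $\liminf\Xi>1$, in which all degrees stay above $\lambda$ w.h.p.

**Theorem 7.1.** *Suppose $\liminf\Xi>1$. Then w.h.p. $\hat E$ projects onto the $m-1$ eigenvalues closest to $nq$. The sign structure at the root holds w.h.p. if $\liminf\tau>1$, and fails w.h.p. if $\limsup\tau<1$.*

*Proof.* Put $v=q(1-q)$ and $R=\sqrt{2sv\log n}$, so that $\gamma^2=\Xi mR^2$. By passing to subsequences, we may assume that $m$, $\Xi$, $\tau$ and $\tau\log n$ all converge in $[0,\infty]$.

*Preliminaries.* Take $g=\min\{\gamma,nq\}\asymp\gamma$. Since $g\le sp$, we have $s\ge g^2/(np)$, so Hypothesis 2 holds. Also $sv\ge c\gamma\ge c(\log n)^{3/2}$.

If $\Xi\to\infty$, then $\max|Z_x|=o(\gamma)$ by (4.2). Otherwise $\gamma=o(nq)$, so $\operatorname{Var}D_x=nv+O(\gamma+1)=(1+o(1))nv$. Bernstein's inequality then gives $\max|Z_x|\le(1+o(1))\gamma/\sqrt\Xi$. In both cases, w.h.p. $c\gamma\le D_x-\lambda\le C\gamma$ for all $x$. Proposition 4.3 gives the first claim.

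If $\tau\to\infty$, Theorem 5.1 applies with $M=m-1$. We may therefore assume that $\tau$ is bounded.

Define vectors in $\mathbb R^m$ by
$$\zeta_x(j)=\sum_{z\in J_j}H_{xz},\qquad\xi_x=\zeta_x-\frac{Z_x}m\mathbf 1,\qquad u_i=e_i-\frac1m\mathbf 1.$$
For $x\in J_i$ and $y\in J_j$, formula (4.3) reads
$$s(D_x-\lambda)(D_y-\lambda)\hat E_{xy}=\langle\gamma u_i+\xi_x,\ \gamma u_j+\xi_y\rangle+O\big(mR^2/\sqrt{\log n}\big).\tag{7.1}$$

We use two standard estimates, valid because $sv\gg\log n$. Let $X$ be a sum of independent, centred, uniformly bounded variables, with variance $(1+o(1))sv$. Bernstein's inequality gives
$$\mathbb P(X\ge tR)\le n^{-t^2+o(1)}\qquad(t>0\text{ fixed}).\tag{7.2}$$
If $X$ is a centred binomial, Stirling's formula gives
$$\mathbb P(|X-tR|\le\varepsilon R)\ge n^{-t^2-o(1)}\qquad(t\in\mathbb R,\ \varepsilon>0\text{ fixed}).\tag{7.3}$$

To obtain independence, fix subsets $S_j\subset J_j$ of size $\lceil s/\log n\rceil$. For $x\in\bigcup_iS_i$, put $\zeta'_x(j)=\sum_{z\in J_j\setminus S_j}H_{xz}$. These variables are independent over all pairs $(x,j)$. By Lemma 4.1(a), w.h.p. $\zeta_x(j)-\zeta'_x(j)=o(R)$ uniformly.

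*Case 1: $m$ is constant.* Here $\gamma\asymp R=o(sq)$, so $p(1-p)\sim v$. Applying (7.2) to a finite net of directions gives $\max_x\|\xi_x\|\le(1+o(1))R$ w.h.p.

Conversely, fix $\xi\perp\mathbf 1$ with $\|\xi\|<1$, and $\varepsilon>0$. By (7.3), each of the $n^{1-o(1)}$ vertices of $S_i$ independently satisfies $\|\zeta_x'-R\xi\|\le\varepsilon R$ with probability at least $n^{-\|\xi\|^2-o(1)}$. So w.h.p. one of them does. The points $\gamma u_i+\xi_x$, $x\in J_i$, thus asymptotically fill the ball of radius $R$ about $\gamma u_i$ in $\mathbf 1^\perp$.

Seen from the origin, each ball has half-angle $\vartheta$, and two centres make an angle $\pi/2+\chi$, where
$$\sin^2\vartheta=\frac1{\Xi(m-1)},\qquad\sin\chi=\frac1{m-1}.$$
The limit of $\vartheta$ is less than $\pi/4$, so inner products within one ball are positive. Inner products between different balls are all negative if $2\vartheta<\chi$, and some are positive if $2\vartheta>\chi$. Now
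$$\sin^2\frac\chi2=\frac{m-1-\sqrt{m(m-2)}}{2(m-1)}=\frac1{(m-1)(\sqrt m+\sqrt{m-2})^2}.$$
The two alternatives are therefore $\tau>1$ and $\tau<1$. When $\lim\tau\ne1$, the margins are of order $R^2$, while the error in (7.1) is $o(R^2)$. Both claims follow.

*Case 2: $m\to\infty$ and $\tau\log n\to\infty$.* Now $\gamma=(2+o(1))\sqrt\tau\,mR$. By Lemma 4.1(b), $\|\xi_x\|^2\le Csq(m+\log n)=o(\gamma R)$ for all $x$. The error in (7.1) is also $o(\gamma R)$, and $|Z_x|/m=O(R/\sqrt m)$. Dividing (7.1) by $\gamma$, we see that $\hat E_{xy}$ has the sign of
$$\gamma\mathbf 1_{\{i=j\}}-2\sqrt\tau R+\zeta_x(j)+\zeta_y(i)+o(R).$$
This is positive when $i=j$, since all $|\zeta_x(j)|\le CR=o(\gamma)$. It remains to prove that w.h.p.
$$\max_{i\ne j}\ \max_{x\in J_i,\,y\in J_j}\big(\zeta_x(j)+\zeta_y(i)\big)=(2+o(1))R.$$

Each sum has variance $(2+o(1))sv$. By (7.2), it exceeds $2tR$ with probability at most $n^{-2t^2+o(1)}$. A union bound over the pairs gives the upper estimate.

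For the lower estimate, fix $t\in(0,1)$. For $i\ne j$, consider the event that some $x\in S_i$ has $\zeta'_x(j)\ge tR$. These events are independent. By (7.3), each has probability at least $c\min\{1,n^{1-t^2-o(1)}/m\}$. The number of pairs $i<j$ for which both the $(i,j)$ event and the $(j,i)$ event occur is then binomial, with mean at least $c\min\{m,n^{1-t^2-o(1)}\}^2\to\infty$. So w.h.p. such a pair exists.

*Case 3: $\tau\log n$ is bounded.* We must prove failure. Since $1<\Xi\le4m\tau$, we have $m\ge c\log n$. Hence $\gamma/m$ and, w.h.p., all $|Z_x|/m$ are $O(\sqrt{sq})$.

Apply (4.4) to the orthonormal vectors $\mathbf 1_{J_j}/\sqrt s$. Here $\beta/\sqrt b=o(\epsilon)$, $\kappa^2\le1/s$ and $\hat E\mathbf 1=0$. We obtain
$$\sum_{i\ne j}\sum_{x\in J_i}\Big((D_x-\lambda)(\hat E\mathbf 1_{J_j})_x-\zeta_x(j)+\frac{\gamma+Z_x}m\Big)^2=o(\gamma^2\epsilon^2n)=o(n^2q).$$
The sign structure would make every $(\hat E\mathbf 1_{J_j})_x$ in this sum negative. It would thus imply, for a constant $C_1$,
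$$\sum_{i\ne j}\sum_{x\in J_i}\big(\zeta_x(j)-C_1\sqrt{sq}\big)_+^2=o(n^2q).\tag{7.4}$$

For fixed $x\in J_i$, the variables $\zeta_x(j)$ with $j\ne i$ are independent. By the central limit theorem, each exceeds $(C_1+1)\sqrt{sq}$ with probability at least some $c_1>0$. So, with probability $1-o(1)$, at least $c_1m/2$ of them do. By Markov's inequality, w.h.p. this happens for at least half of the vertices. The sum in (7.4) is then at least $c_1nm\,sq/4=c_1n^2q/4$, a contradiction. ∎

**Corollary 7.2** (Dense graphs). *Fix $0<q<p\le1$ and $\varepsilon>0$, and put*
$$m^*=\frac12\left(\frac{(p-q)^2\,n}{q(1-q)\log n}\right)^{1/3}.$$
*The sign structure holds w.h.p. if $3\le m\le(1-\varepsilon)m^*$. It fails w.h.p. if*
$$(1+\varepsilon)m^*\le m\le(1-\varepsilon)(p-q)\sqrt{\frac n{2q(1-q)\log n}}.$$

*Proof.* In both ranges $\liminf\Xi>1$. We always have $\tau\ge(m^*/m)^3$, and the two sides are asymptotically equal when $m\to\infty$. ∎

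The cube-root barrier belongs to the sign rule and not to the projector. The negative entries of $E$ are $m-1$ times smaller than the positive ones, so they are the first to be lost in the noise. By the last assertion of Theorem 4.4, $\hat E_{xy}=E_{xy}+o(1/s)$ uniformly whenever $\Xi\to\infty$. Comparing the entries with $1/(2s)$ instead of $0$ therefore recovers the communities of a dense graph for all $m=o(\sqrt{n/\log n})$. This is consistent with the known performance of methods based on adjacency projectors [11].
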